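# A COMPARISON OF THE USUAL SIMPLEX ALGORITHM WITH THE WORST OF ITS VARIANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For nondegenerate linear programming problems with bounded feasible regions, the usual (largest-coefficient) pivot rule is compared with arbitrary improving pivots. With two equality constraints in $n$ nonnegative variables, the maximum number of iterations under the usual rule is shown to be $n^2/6+O(n)$, whereas arbitrary improving pivots are known to permit $\lfloor n^2/4\rfloor-1$. For each fixed number $m$ of constraints, both maxima have order $n^m$. For individual problems the difference can be exponential. Problems are constructed which have exponentially long improving paths, but which the usual rule solves in linearly many iterations from every vertex and under every scaling of the variables.

## INTRODUCTION

The usual simplex algorithm brings into the basis a variable of largest reduced cost. Any variable of positive reduced cost would also improve the objective function, so it is natural to ask whether choosing the largest gives any protection in the worst case. Among bounded nondegenerate problems with $m$ equality constraints in $n$ nonnegative variables, let $S(m,n)$ be the maximum number of iterations under the usual rule, and let $H(m,n)$ be the maximum under arbitrary improving pivots.

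Klee [7] proved that $S(m,n)\ge m(n-m-1)+1$ and conjectured that no improving path is longer. He emphasized a consequence: no variant of the algorithm would have a worse worst case than the usual one. The conjecture holds for $n\le m+3$, but was disproved in general by Klee & Minty [8]. Their examples are examples for the usual rule, however, and leave the consequence untouched. Indeed, for fixed dimension $d=n-m$, both $S$ and $H$ have order $n^{\lfloor d/2\rfloor}$ [8, 1]. There are upper bounds special to the usual rule, such as that of Kitahara & Mizuno [6], but they depend on the numerical data. I know of no earlier proof that $S(m,n)<H(m,n)$ for any $m$ and $n$.

The present note shows that $S(2,n)=n^2/6+O(n)$, which is asymptotically two thirds of $H(2,n)$. Thus the consequence is false. It remains true to within a constant factor for each fixed $m$. Klee also observed that the number of iterations depends on the scaling of the variables, and this suggests a second form of the question. If a given problem has a long improving path, can it always be scaled so that the usual algorithm is slow? Section IV shows that it cannot.

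## I. THE SIMPLEX ALGORITHM IN THE SPACE OF MULTIPLIERS

A *problem* asks for the maximum of $\sum c_jx_j$ subject to $\sum x_ja_j=\beta$ and $x_j\ge0$, where $a_1,\dots,a_n,\beta\in\mathbb R^m$. We always assume that the feasible region is nonempty and bounded, and that every feasible point has at least $m$ positive coordinates.

With the $j$th variable we associate the affine form
$$g_j(y)=c_j-y\cdot a_j\qquad(y\in\mathbb R^m).$$
A vertex of the feasible region is represented by the point $y$ at which the forms of its $m$ basic variables vanish. Its objective value is $\beta\cdot y$, and its reduced costs are the numbers $g_j(y)$.

A *monotone path* is a sequence of pivots in each of which the entering variable has $g_j(y)>0$. It is a *simplex path* if $g_j(y)$ is also always the largest reduced cost, ties being resolved arbitrarily. Paths may begin and end at any vertices, and their length is the number of pivots. Thus $H(m,n)$ and $S(m,n)$ are the maximum lengths of monotone paths and of simplex paths.

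A *rescaling* multiplies each $g_j$ by a positive number $w_j$. It does not affect the monotone paths. A *least-index path* always introduces the first variable with $g_j(y)>0$, as in Bland's rule [3]. Taking $w_j=\varepsilon^j$ for small $\varepsilon>0$ turns every least-index path into a simplex path without ties. This well-known observation (see [1]) will be used for our lower bounds.

## II. PROBLEMS WITH TWO CONSTRAINTS

Let $m=2$. After a change of coordinates, $\beta=(0,1)$. Write $y=(u,z)$ and call $z$ the *height*. The planar picture which follows is dual to the one used by Gärtner et al. [5].

By boundedness, no nontrivial nonnegative combination of the columns is a nonpositive multiple of $\beta$. By nondegeneracy, no column is a positive multiple of $\beta$. Hence $\alpha_j=|\partial g_j/\partial u|$ is positive. We identify the variable $j$ with the line $g_j=0$, and call it *red* or *blue* according as $g_j$ increases or decreases with $u$. Put $h_j=g_j/\alpha_j$.

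If $i$ and $j$ have the same color, $h_i-h_j$ depends only on the height. If $r$ is red and $b$ is blue, then $a_r/\alpha_r+a_b/\alpha_b$ is a positive multiple of $\beta$, so $h_r+h_b$ is a strictly decreasing function of the height. Consequently:

(1) Along a line of either color, every form of the other color decreases strictly with the height.

The feasible bases are exactly the red-blue pairs. The problem is of *type* $(k,l)$ if the color classes have sizes $k\le l$. It then has $kl$ vertices.

Consider a simplex path $y_0,\dots,y_N$. Step $t$ goes from $y_t$ to the higher point $y_{t+1}$. Its entering line $e_t$ is said to be *chosen* at time $t$, and it replaces a departing line $d_t$ of the same color. This is the color of the step, so a blue step runs along a red line.

A *stay* of a line is a maximal interval of times during which it is basic. The steps along a line during its last stay, if there are any, form its *sweep*. A sweep is a block of consecutive steps, and different sweeps are disjoint. A line is *live* at time $t$ if it is chosen at some time $\le t$ and at some time $\ge t$.

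Order each color class by increasing $\alpha_j$, resolving ties arbitrarily. The symbol $\prec$ refers to these two orders, and compares only lines of the same color.

**LEMMA.** *Every simplex path has the following properties.*

(a) *If $j$ is live at time $t$ and $g_j(y_t)\le0$, then $g_i(y_t)\le0$ for all $i\succeq j$.*

(b) *If $j$ is chosen at times $s<t$, then some line $p\prec j$ has its sweep between steps $s$ and $t$.*

(c) *Suppose $j$ is chosen at times $s<t$, and $i$ is a line of the same color with $g_i(y_s)\le0$ and $g_i(y_t)\le0$. Then $g_i(y_\tau)\le0$ for every step $\tau$ of the other color with $s<\tau<t$.*

Proof. Let $K_j$ be the convex set on which $g_j$ is positive and is at least as large as every other form. If $w\in K_j$ and $i\succeq j$, then $h_i(w)\le g_j(w)/\alpha_i\le h_j(w)$. Hence:

(2) If $i\succeq j$, then $h_i\le h_j$ at every height attained in $K_j$.

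If $j$ is live at time $t$, convexity shows that $K_j$ attains the height of $y_t$. This proves (a).

For (b), note that $g_j(y_{s+1})=0<g_j(y_t)$. There is therefore a step $\tau$, with $s<\tau<t$, such that $g_j(y_\tau)\le0<g_j(y_{\tau+1})$. By (1), this step runs along a line $p\ne j$ of the same color as $j$. The difference $h_j-h_p$ is an affine function of the height which is nonpositive at $y_\tau$ and positive at $y_{\tau+1}$. It is thus negative at $y_s\in K_j$, and (2) gives $p\prec j$. It is positive at all vertices after $y_\tau$, so (2), with $p$ in the role of $j$, shows that $p$ is never chosen again. Hence step $\tau$ belongs to the sweep of $p$. That sweep cannot contain step $s$ or step $t$, since those run along lines of the other color.

For (c), suppose $j$ is blue, the other case being symmetric. Let $w$ be the point of the segment $[y_s,y_t]$ at the height of $y_\tau$. Then $w\in K_j$ and $g_i(w)\le0$. The line $r=e_\tau$ is red, so $g_r-g_j$ increases strictly with $u$. This difference is nonpositive at $w$ and nonnegative at $y_\tau$. Hence the $u$-coordinate of $y_\tau$ is at least that of $w$, and $g_i(y_\tau)\le g_i(w)\le0$. ∎

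**THEOREM 1.** *In a problem of type $(k,l)$, every simplex path misses at least $(k^2-11k+6)/2$ of the $kl$ vertices. For $1\le k\le l$, there is a problem of type $(k,l)$ with a simplex path, free of ties, which misses only $(k^2-3k+2)/2$ vertices.*

Proof. We begin with the example. Maximize
$$\sum_{i=1}^k i\,x_i+\sum_{j=1}^l4^j(2l+3-2j)\,x'_j$$
over nonnegative variables subject to
$$\sum_j x'_j=1,\qquad \sum_i x_i+2\sum_j4^jx'_j=4^{l+1}.$$
The feasible bases are the pairs $(x_i,x'_j)$. With multipliers $(\xi,\eta)$, the forms are $i-\eta$ and $f_j(\eta)-\xi$, where
$$f_j(\eta)=4^j(2l+3-2j-2\eta).$$
For $1\le i\le k$ we have $0<f_1(i)<\dots<f_{l+1-i}(i)$, while the remaining $f_j(i)$ are negative.

Order the variables as $x'_1,\dots,x'_l,x_1,\dots,x_k$ and start at $(x_1,x'_1)$. The least-index path first introduces $x'_2,\dots,x'_l$. Then, for $i=2,\dots,k$, it introduces $x_i$ followed by $x'_1,\dots,x'_{l+1-i}$. It visits
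$$l+\sum_{i=2}^k(l+2-i)=kl-\binom{k-1}2$$
vertices, and rescaling makes it a simplex path.

For the first assertion, fix a simplex path. Select the $k$ least lines of each color, and let $Q$ be the set of the $k^2$ vertices which they determine. It suffices to show that the path visits at most $\binom k2+6k-3$ points of $Q$.

*A deletion procedure.* Initially the $2k$ selected lines are *present*. We delete lines as we follow the path. This is only a counting device and does not alter the problem.

A *blue event* is the sweep of a blue line $p$ which is present but is not the greatest present blue line $b^*$. The event is *good* if $g_{b^*}(y_\tau)\le0$ for every step $\tau$ of the sweep, and otherwise it is *bad*. The blue events divide the rest of the path into *blue periods*, and each event *closes* the period preceding it. Red events and red periods are defined in the same way.

At the end of a blue event we delete its line $p$. If the event is good, and the period it closes contains no bad red event, we also delete the greatest present red line, if there is one. That red line is said to be *struck*. Red events are treated symmetrically.

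Number the good events of both colors together in order of time. Then:

(3) After the $\nu$th good event, at least one and at most $k-\nu$ lines of its color are present.

To see this, suppose the event is blue. The line $b^*$ remains. Every good blue event so far has deleted its own line. Every good red event has either struck a blue line or closed a red period containing a bad blue event, which deleted a blue line. These $\nu$ lines are distinct, and (3) follows. In particular, there are at most $k-1$ good events, and at most $k-1$ lines are struck.

We shall also use the following fact.

(4) If $j$ is chosen at times $s<t$, and some line $\succeq j$ is present at step $t$, then an event of the color of $j$ occurs between steps $s$ and $t$.

Indeed, the line $p\prec j$ supplied by (b) is a selected line, and it cannot be struck while a greater line is present. Its sweep is therefore an event.

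*Ordinary steps.* Call step $t$ *ordinary* if $y_t\in Q$, neither basic line at $y_t$ is in a stay that began at time $0$, and $d_t$ is not in its last stay.

All vertices belonging to stays that began at time $0$ lie on a single line, so at most $k$ of them are in $Q$. At most $2k$ vertices end the last stay of a selected line, and these include $y_N$ if it is in $Q$. Thus all but at most $3k$ of the visited points of $Q$ are initial points of ordinary steps.

In an ordinary step the departing line is live, so (a) gives:

(5) If step $t$ is ordinary, then $g_i(y_t)\le0$ for all $i\succeq d_t$. In particular, $e_t\prec d_t$.

Suppose step $s$ is ordinary and $d_s$ is still present when it is next chosen. Apply (4) to that choice and the preceding one. The resulting event cannot occur while $d_s$ is basic, so it occurs after step $s$. Hence:

(6) Within a blue period, the ordinary blue steps at which both basic lines are present have distinct departing lines, and none of these is the line whose sweep closes the period. The same holds for red.

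Divide the ordinary steps into four classes. The period of a step means the period of its own color which contains it.

- **A.** One of the two basic lines has already been deleted.
- **B.** Both are present, and the departing line is struck later in the same period.
- **C.** The step is not in A or B, and its period is not closed by a good event.
- **D.** The step is not in A or B, and its period is closed by a good event.

*Classes B and C.* By (6), class B has at most one step for each struck line, and thus at most $k-1$ steps.

The steps of class C have distinct entering lines. For suppose $s<t$ are in C and $e_s=e_t$ is, say, blue. By (5) and (4), a blue event occurs between them, so the event closing the period of $s$ lies between them. Both $d_s$ and $d_t$ are present during that event, so both are $\preceq b^*$, the greatest blue line then present. By (5), $g_{b^*}$ is nonpositive at $y_s$ and $y_t$. The steps of a blue event are red, so (c) shows that the event is good, a contradiction.

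By (5), each of these entering lines is among the $k-1$ least of its color. Class C therefore has at most $2k-2$ steps.

*Classes A and D.* Charge each step of D to the event closing its period.

A line deleted after its own sweep is thereafter basic only at the final vertex of that sweep, and no ordinary step begins there. Hence every deleted basic line in a step of A was struck. Charge the step to the first event which struck one of its two basic lines. The other line is still present after that event.

We claim that the $\nu$th good event receives at most $k-\nu$ charges. Suppose it is blue, and let $W$ be the set of blue lines present after it. By (6), its steps of class D have distinct departing lines in $W$. If it strikes no line, the claim follows from (3).

Suppose it strikes $r^*$. Its steps of class A then begin at distinct later vertices $r^*\cap b$ with $b\in W$. By (3), it is enough to show that no such $b$ is the departing line of one of its steps $s$ of class D.

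The line $r^*$ is the greatest present red line throughout the period of $s$, because red lines are struck only at blue events. Thus step $s$ runs along a present red line $r\preceq r^*$. We assert that
$$g_{r^*}(y_s)\le0.$$
This is clear if $r=r^*$, and it follows from (a) if $r$ is live at time $s$. In the remaining case, $r$ has been chosen before, since $s$ is ordinary, and so it is never chosen again. Step $s$ then belongs to the sweep of $r$, which is a red event within our blue period. Since $r^*$ is struck, that event is good, and the inequality again follows.

By (1), the point $r^*\cap d_s$ is therefore no higher than $y_s$, and it cannot be visited later. This proves the claim.

The number of visited points of $Q$ is consequently at most
$$3k+(k-1)+(2k-2)+\sum_{\nu=1}^{k-1}(k-\nu)=\binom k2+6k-3.\qquad∎$$

Gärtner et al. [5] showed that for $n\ge4$, some simple $(n-2)$-polytope with $n$ facets has a monotone path through $\lfloor n^2/4\rfloor$ vertices (see also [10, Section 1]). Thus $H(2,n)=\lfloor n^2/4\rfloor-1$.

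**COROLLARY.** *For $n\ge3$,*
$$\left\lfloor\frac{(n+1)(n+2)}6\right\rfloor-2\ \le\ S(2,n)\ \le\ \frac{n^2+11n+6}6 .$$
*Hence $S(2,n)<H(2,n)$ for all $n\ge24$, and $S(2,n)/H(2,n)\to2/3$.*

Proof. With $l=n-k$, the example has length $kn-3\binom k2-2$. Taking $k=\lceil n/3\rceil$ gives the lower bound. By Theorem 1, every simplex path has length at most
$$k\left(n+\tfrac{11}2\right)-\tfrac32k^2-4\ \le\ \tfrac16\left(n+\tfrac{11}2\right)^2-4=\frac{n^2+11n+6}6+\frac1{24},$$
and the length is an integer. The resulting bound is less than $(n^2-1)/4-1$ when $n^2-22n-27>0$, which holds for $n\ge24$. ∎

## III. A FIXED NUMBER OF CONSTRAINTS

The next result shows that, for fixed $m$, the usual rule can save no more than a constant factor in the worst case.

**THEOREM 2.** *For $n\ge3m$,*
$$2\left\lfloor\frac{n-m}{2m}\right\rfloor^m\le S(m,n)\le H(m,n)<\binom nm .$$

Proof. Only the first inequality needs proof. Put $k=\lfloor(n-m)/(2m)\rfloor$ and $T=4k+1$. For each *level* $i=1,\dots,m$, take variables $x_{ij}$ $(0\le j\le2k)$ with forms
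$$g_{ij}=2jT^i+(-1)^jy_{i-1}-y_i,\qquad y_0=0.$$
Subscripts on $y$ now denote coordinates. The constraints are
$$\sum_jx_{ij}=\beta_i+\sum_j(-1)^jx_{i+1,j},$$
the last sum being absent when $i=m$. The region is bounded, by descending induction on $i$. Choose $0<\beta_1<\dots<\beta_m$ generically, so that the problem is nondegenerate. Order the variables lexicographically, and append duplicates at the end until there are $n$ variables.

Call $x_{ij}$ even or odd according to the parity of $j$. One even variable from each level gives a feasible basis, which we call *regular*. Replacing its variable of level $i-1$ by an odd variable of level $i$ gives another feasible basis, since the two variables of level $i$ then have sum $\beta_i+\dots+\beta_m$ and difference $\beta_{i-1}$. These observations identify the departing variables below.

Put $Y_i=4k(T+\dots+T^i)$ and $Y_0=0$, so that $0\le Y_{i-1}<T^i$. If a regular basis contains $x_{h,2k}$ for every $h<i$, then $y_h=Y_h$ for these $h$, and no form of level below $i$ is positive. We claim that if such a basis contains $x_{i0}$, the least-index path leads to the same basis with $x_{i,2k}$ in place of $x_{i0}$, in $N_i$ steps, where
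$$N_1=2k,\qquad N_i=k(N_{i-1}+3).$$

This is clear for $i=1$. For $i>1$, suppose such a basis contains $x_{ij}$, with $j$ even and less than $2k$. The next three pivots are as follows.

1. Since $Y_{i-1}<T^i$, the first positive form is $g_{i,j+1}$. Its variable replaces $x_{i-1,2k}$, giving $y_{i-1}=T^i$ and $y_i=(2j+1)T^i$.
2. The forms of level $i-1$ are now negative, and the first positive form is $g_{i,j+2}$. Its variable replaces $x_{ij}$, giving $y_{i-1}=-T^i$.
3. The first positive form is now $g_{i-1,0}$. Its variable replaces $x_{i,j+1}$.

By induction, $N_{i-1}$ further steps restore $x_{i-1,2k}$. Repeating this for $j=0,2,\dots,2k-2$ proves the claim. Thus $N_m\ge2k^m$, and rescaling completes the proof. ∎

## IV. PROBLEMS WHICH NO SCALING MAKES DIFFICULT

**THEOREM 3.** *For each $q\ge1$ there is a problem with $7q$ constraints and $14q$ variables such that:*

(a) *the feasible region is combinatorially a cube;*

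(b) *there is a monotone path of length at least $2^q$;*

(c) *under every rescaling, every simplex path has length at most $381q$.*

Proof. We use a triangular system, as in [8] and [1], and regard its rows as the gates of a circuit (compare Fearnley & Savani [4]). Row $i$ has two variables $x_{i0}$ and $x_{i1}$, with forms $L_{i0}-y_i$ and $L_{i1}-y_i$, where $L_{i0}$ and $L_{i1}$ are affine in $y_1,\dots,y_{i-1}$.

The $i$th constraint equates $x_{i0}+x_{i1}$ to $\beta_i$ plus a linear combination of variables from later rows. Choose $\beta_m,\dots,\beta_1$ successively so large that these right sides are always positive. The problem is then bounded and nondegenerate, and its feasible bases consist of one variable from each row. This gives (a).

A basis is described by its *state* $s\in\{0,1\}^m$, and it has $y_i=L_{i,s_i}$. The pivot which switches $s_i$ has reduced cost $L_{i,1-s_i}-L_{i,s_i}$, and this does not depend on the states of later rows.

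*The blocks.* There are $q$ blocks of seven rows. The *input* $\mu$ of the first block is $1$. The input of each later block is the last coordinate, or *output*, of its predecessor. Number the rows of a block from $1$ to $7$. For $i\le6$, put $L_{i0}=0$ and $L_{i1}=X_i$, where
$$X_1=X_2=\mu,\qquad X_3=\mu-2y_1+3y_2,\qquad X_4=\mu-2y_1+2y_2,$$
$$X_5=\mu+D_{0010},\qquad X_6=\mu+D_{1000}.$$
Here, for a state $\sigma$ of the first $i$ rows, $D_\sigma$ is a linear form in $\mu,y_1,\dots,y_i$. When $\mu=1$, it is required to be $0$ in state $\sigma$ and at most $-2$ in every other state of those rows.

Such a form exists provided $X_1,\dots,X_i$ are nonzero in all states when $\mu=1$. Let $y^\sigma_h$ be the coordinates in state $\sigma$ with $\mu=1$, and take
$$D_\sigma=\sum_{h\le i}\pm M^{i+1-h}(y_h-\mu y_h^\sigma).$$
Choose the $h$th sign so that the $h$th term is negative for states first differing from $\sigma$ in row $h$, and take $M$ large. For $\mu=1$ we have
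$$(X_3,X_4)=(1,1),\ (-1,-1),\ (2,1),\ (4,3)\quad\text{when}\quad s_1s_2=00,\ 10,\ 11,\ 01.$$
Thus $X_5$ and $X_6$ are defined, and they too are nonzero. Finally, put
$$L_{70}=1+K(\mu-1)+D_{000000},\qquad L_{71}=1+K(\mu-1)+D_{110111},$$
where $K\ge2$ bounds the absolute values of these two $D$'s in all states with $\mu=1$.

Let $U=0000000$ and $V=1101111$. A block has the following four properties.

(i) *In each state, its reduced costs are $\mu$ times their values for input $1$.* This holds because $y_1,\dots,y_6$ and the $D$'s are proportional to $\mu$.

(ii) *The output is $1$ if $\mu=1$ and the state is $U$ or $V$. It is negative in all other states with $\mu=1$, and in all states with $\mu<0$.* For $\mu=1$ this follows from the definition of the $D$'s. For $\mu<0$ the output is at most $1-K$. In particular, every input is either $1$ or negative.

(iii) *With input $1$ there is a monotone path from $U$ to $V$, and with negative input its reverse is monotone.* The path switches rows $3,5,1,3,6,2,4,7$, in that order.

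(iv) *While the input remains $1$, no simplex path, under any rescaling, takes the block from $U$ to $V$ or from $V$ to $U$.*

To prove (iv), note that $s_1$ and $s_2$ can only increase. This excludes a passage from $V$ to $U$. A passage from $U$ to $V$ must switch on rows $5$ and $6$, so the first four digits must pass through both $0010$ and $1000$, and end at $1101$. While $s_1s_2$ is $00$ or $11$, the digits $s_3$ and $s_4$ can only increase. From $1000$, the first four digits can change only to $1100$. The passage therefore includes both of the changes
$$0000\to0010\qquad\text{and}\qquad1100\to1101.$$
In both, $x_{31}$ and $x_{41}$ are candidates to enter. If their scale factors are $w_3$ and $w_4$, the first change requires $w_3\ge w_4$ and the second requires $w_4\ge2w_3$. This is impossible.

*Proof of (b).* Suppose a monotone path in the earlier blocks makes the input of the next block equal to $1$ during $r$ separate time intervals. Start that block at $U$. Insert the path of (iii) once in each of these intervals, and insert its reverse once in each gap between them. The enlarged path is monotone. By (ii), the new output is $1$ during $2r$ separate intervals. Since $r=1$ for the first block, the last block makes at least $8\cdot2^{q-1}$ pivots.

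*Proof of (c).* Fix a rescaling and a simplex path. We claim that the times at which a given block has input $1$ form an interval, possibly empty. This is true of the first block. Suppose it is true of some block. During that interval, the block's switches form a monotone path for the block alone, so it never returns to a state it has left. By (iv), it visits at most one of $U$ and $V$. By (ii), the times at which its output is $1$ again form an interval, and the claim follows by induction.

For each block, the path thus falls into at most three parts, in each of which the input has constant sign. By (i), the switches in each part form a monotone path for the block alone with input $1$ or $-1$, so there are at most $2^7-1$ of them. The total length is at most $3\cdot127q=381q$. ∎

## V. COMMENTS

The simplex paths constructed in [7] run through all the vertices of their feasible regions. By Theorem 1, this can happen with two constraints only if $k\le10$. Such paths therefore have length less than $10n$, although other simplex paths have quadratic length. When $k=l$, a simplex path can visit only a fraction $\tfrac12+O(1/k)$ of the vertices.

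\* \* \* \* \* \* \* \* \* \* \*

In dimension four there is no asymptotic difference between $S$ and $H$. Pfeifle [9] proved that $H(n-4,n)=n(n-3)/2-1$ for $n\ge5$. Each of the last $\binom{n-2}2$ vertices of his path (listed in his Figure 7) lies on facets $a,b,j,j+1$ with $a<b<j$. Whenever the path continues from such a vertex, it leaves facet $a$ or facet $b$, and the edge leaving the other of these two leads to an earlier vertex. This portion is therefore a least-index path, and $S(n-4,n)\ge H(n-4,n)-(n-3)$.

\* \* \* \* \* \* \* \* \* \* \*

Black [2] constructs single problems on which a whole family of pivot rules is slow. Theorem 3 goes in the opposite direction. Its problems have exponentially long monotone paths, yet the usual rule is fast under every scaling, and hence Bland's rule is fast under every ordering of the variables.

\* \* \* \* \* \* \* \* \* \* \*

The linear term of $S(2,n)$ has not been determined here. I conjecture that the lower bound of the corollary is exact for all sufficiently large $n$. For fixed $m\ge3$, Theorem 2 keeps $S(m,n)/H(m,n)$ away from $0$ as $n\to\infty$, but I do not know whether it also stays away from $1$.

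## REFERENCES

[1] Amenta, N., and G. M. Ziegler: Deformed products and maximal shadows of polytopes. Contemp. Math. 223, 57-90 (1999).

[2] Black, A. E.: Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886 (2024).

[3] Bland, R. G.: New finite pivoting rules for the simplex method. Math. Oper. Res. 2, 103-107 (1977).

[4] Fearnley, J., and R. Savani: The complexity of the simplex method. arXiv:1404.0605 (2014).

[5] Gärtner, B., J. Solymosi, F. Tschirschnitz, P. Valtr and E. Welzl: One line and $n$ points. Proc. 33rd ACM Symposium on Theory of Computing, 2001, pp. 306-315.

[6] Kitahara, T., and S. Mizuno: A bound for the number of different basic solutions generated by the simplex method. Math. Program. 137, 579-586 (2013).

[7] Klee, V.: A class of linear programming problems requiring a large number of iterations. Boeing Mathematical Note No. 375 (1964); Numer. Math. 7, 313-321 (1965).

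[8] Klee, V., and G. J. Minty: How good is the simplex algorithm? Inequalities III, Academic Press, New York, 1972, pp. 159-175.

[9] Pfeifle, J.: Long monotone paths on simple 4-polytopes. arXiv:math/0402247 (2004).

[10] Pfeifle, J., and G. M. Ziegler: On the monotone upper bound problem. Experiment. Math. 13, 1-11 (2004).
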